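\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Zero, one or a constant fraction: outliers tolerated by the center update of generalized Dirichlet-process-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized DP-means computes a cluster center by iterating a weighted mean, with weights determined by a Bregman divergence and a concave function $f$.
For suitable $f$, the influence function is known to be redescending for general Bregman divergences.
We determine how far this guarantee extends to the computed center of a single cluster, when the iteration starts from the sample mean and $f'$ is continuous and positive on $[0,\infty)$.
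For additive divergences on the positive orthant, or on the whole space with an even generator, the best choice of $f$ tolerates no outlier, exactly one outlier, or a constant fraction of outliers in a large sample.
Two explicit conditions on the generator decide the case; on the orthant in two or more dimensions, the third case is proved under an additional boundary condition.
In particular, no $f$ tolerates one outlier under the Itakura--Saito divergence, and no $f$ tolerates two under the generalized Kullback--Leibler divergence.
We also prove that a given $f$ tolerates two outliers under some Bregman divergence with unbounded domain if and only if $f'$ tends to zero and is not square integrable.
\end{abstract}

\begin{highlights}
\item The breakdown of the reweighted mean started from the sample mean is analyzed.
\item Conditions on the divergence separate zero, one and linearly many outliers.
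\item An integral test identifies the concave $f$ that can tolerate two outliers.
\item The power mean with a positive offset is classified for all $\alpha$-divergences.
\end{highlights}

\end{frontmatter}

\section{Introduction}
DP-means \cite{kulis} is a variant of $K$-means that chooses the number of clusters by a penalty.
With a Bregman divergence in place of the squared distance, it can be adapted to counts and to positive measurements \cite{banerjee,jiang}.
For every such divergence, the cluster center is the arithmetic mean, so a single point of the cluster can move it arbitrarily far.

Kobayashi and Watanabe \cite{kw} proposed to apply an increasing function $f$ to each divergence.
Their algorithm starts from the sample mean and repeats a weighted mean update, which decreases the objective function when $f$ is concave.
They proved that the influence function is redescending for the power mean with a negative exponent and for the concave log-sum-exp function, under a mild assumption that covers additive Bregman divergences.
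Their later work treats the unbiasedness of the estimating equation and the bias of its solution under heavy contamination \cite{kw2,kw3}.

The influence function describes a small perturbation of a given solution.
The usual stronger requirement is a positive breakdown point \cite{donoho}.
Breakdown points are known for location M-estimators \cite{huber}, the spatial median \cite{lopuhaa}, trimmed Bregman clustering \cite{brecheteau}, and minimum divergence estimators based on densities \cite{roy}.
For $K$-means type criteria with several centers, bounded influence is known to be compatible with breakdown by one point \cite{garcia}.
All of these results concern exact minimizers.
An algorithm can be less robust than the estimator it approximates \cite{hawkins}, and it is standard advice that a redescending location estimator needs a robust starting point \cite{maronna}.
For the squared distance, the difficulty can be removed by changing $f$, since the spatial median and Huber's estimator solve convex problems.
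To our knowledge, it has not been determined for which other divergences a change of $f$ can succeed.

In this paper, we answer this question for the center update of \cite{kw}, applied to one cluster from the sample mean.
We allow every concave $f$ whose derivative is continuous and positive on $[0,\infty)$.
For additive divergences, under the domain assumptions of Theorem \ref{th:phi}, the best $f$ tolerates zero outliers, exactly one outlier, or a constant fraction of outliers.
The Itakura--Saito divergence, the generalized Kullback--Leibler (KL) divergence and the squared distance represent the three cases, in this order.
We then fix $f$ and vary the divergence.
Two outliers can be tolerated on some unbounded domain exactly when $f'(z)\to0$ and $\int_0^\infty f'(z)^2\dd z=\infty$.
Both universally redescending families of \cite{kw} fail this test.

Section \ref{sec:update} recalls the update.
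Section \ref{sec:break} gives the two characterizations, and Section \ref{sec:ex} applies them to the power mean and the log-sum-exp function.
Section \ref{sec:disc} discusses the penalty parameter and the starting point, and Section \ref{sec:concl} concludes.
The longer proofs are in the appendices.

\section{Center update of generalized DP-means}\label{sec:update}
Let $\Omega\subset\mathbb{R}^L$ be open and convex, and let the generator $\phi:\Omega\to\mathbb{R}$ be differentiable and strictly convex.
Its Bregman divergence is
\[
d_\phi(\bx,\bt)=\phi(\bx)-\phi(\bt)-\langle\bx-\bt,\nabla\phi(\bt)\rangle .
\]
In one dimension we write $d$ for $d_\phi$.
For $x\le t\le y$, it is given by the Stieltjes integrals
\begin{equation}\label{eq:int}
d(x,t)=\int_x^t(r-x)\dd\phi'(r),\qquad d(y,t)=\int_t^y(y-r)\dd\phi'(r).
\end{equation}
Thus $d$ increases when either argument moves away from the other.

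We call $f:[0,\infty)\to\mathbb{R}$ \emph{admissible} if its derivative $g=f'$ is continuous, positive and nonincreasing on $[0,\infty)$.
The two families of \cite{kw} are
\begin{align}
g(z)&=(z+a)^{\beta-1} &&\text{(power mean)},\label{eq:pow}\\
g(z)&=\exp((\beta-1)z) &&\text{(log-sum-exp)}.\label{eq:lse}
\end{align}
We always take $a>0$, so both are admissible for $\beta\le1$.

For data $\bx_1,\dots,\bx_n\in\Omega$, put
\begin{gather*}
F(\bt)=\sum_{i=1}^n f(d_\phi(\bx_i,\bt)),\qquad W(\bt)=\sum_{i=1}^n g(d_\phi(\bx_i,\bt)),\\
T(\bt)=\frac1{W(\bt)}\sum_{i=1}^n g(d_\phi(\bx_i,\bt))\,\bx_i .
\end{gather*}
Algorithm 1 of \cite{kw} begins with one cluster and computes its center by
\begin{equation}\label{eq:loop}
\bt^{(0)}=\frac1n\sum_{i=1}^n\bx_i,\qquad \bt^{(j+1)}=T(\bt^{(j)}).
\end{equation}

We need two known properties of this iteration.
The first follows from the descent argument of \cite[Theorem 1]{kw}.
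The second is an instance of the capture property of majorization-minimization algorithms \cite{jacobson}.

\begin{lemma}\label{lem:mm}
Let $f$ be admissible.
\begin{enumerate}[(i)]
\item Every accumulation point of \eqref{eq:loop} is a fixed point of $T$.
\item If $L=1$ and $T(\theta^{(0)})\ge\theta^{(0)}$, then $\theta^{(j)}\ge\theta^{(0)}$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The difference $d_\phi(\bx,\bm t)-d_\phi(\bx,\bt)$ is affine in $\bx$.
Bounding $f$ by its tangents therefore gives
\begin{equation}\label{eq:maj}
F(\bm t)\le F(\bt)+W(\bt)\left[d_\phi(T(\bt),\bm t)-d_\phi(T(\bt),\bt)\right].
\end{equation}
Hence a step from $\bt$ decreases $F$ by at least $W(\bt)d_\phi(T(\bt),\bt)$.
The iterates stay in the convex hull of the data, which is compact, so these decreases tend to $0$.
Continuity gives (i).

In (ii), we may assume $T(\theta^{(0)})>\theta^{(0)}$.
Since $\mathrm{d}F(t)=W(t)(t-T(t))\dd\phi'(t)$, we have $F(t)>F(\theta^{(0)})$ for all $t$ slightly below $\theta^{(0)}$.
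By \eqref{eq:maj}, $F(t)\le F(\theta^{(j)})\le F(\theta^{(0)})$ for every $t$ between $\theta^{(j)}$ and $\theta^{(j+1)}$.
Thus $\theta^{(j+1)}<\theta^{(0)}\le\theta^{(j)}$ is impossible.
\qed
\end{proof}

\section{Analysis of breakdown}\label{sec:break}
\subsection{Number of tolerated outliers}
We apply the addition breakdown of \cite{donoho} to the iteration \eqref{eq:loop}.
Throughout, $B$ denotes a nonempty compact subset of $\Omega$, and $m\ge1$.

\begin{definition}
The tolerance $N(B,m)$ of the pair $(f,\phi)$ is the supremum of the integers $k\ge0$ with the following property.
There is a constant $C$ such that $\limsup_j\|\bt^{(j)}\|\le C$ for every dataset consisting of $m$ points of $B$ (the inliers) and at most $k$ arbitrary points of $\Omega$ (the outliers).
\end{definition}

The choice of $\limsup$ does not weaken our upper bounds on $N$.
In their proofs, \emph{all} iterates are far from $B$, so no stopping rule avoids the failure.

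\subsection{Necessary condition for tolerating two outliers}\label{sec:nec}
Suppose that $\Omega$ contains a ray $\{\bx+t\bm e:t\ge0\}$.
If $\Omega$ is unbounded, such a ray starts from each of its points.
When the data lie on the line of this ray, so do the iterates, and $d_\phi$ restricts to the Bregman divergence $d$ of $t\mapsto\phi(\bx+t\bm e)$.
We work in the coordinate $t$ and put $D(t)=d(0,t)$.

By \eqref{eq:int}, $d(y,t)=\int_t^y(y/r-1)\dd D(r)$ for $0<t<y$.
Bounding the integrand, or integrating by parts, gives
\begin{align}
d(y,t)&\le\frac{y-t}{t}\,[D(y)-D(t)],\label{eq:b1}\\
d(y,t)&\le y\int_t^y\frac{D(r)}{r^2}\dd r.\label{eq:b2}
\end{align}
For $0<\theta<y$, define
\[
R(y,\theta)=\frac{(y-\theta)\,g(d(y,\theta))}{\theta\,g(D(\theta))}.
\]
This ratio compares the pulls that a point at $y$ and a point at $0$ exert on a center at $\theta$.
For fixed $\theta$, it is proportional to the influence of $y$ computed in \cite{kw}.

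\begin{lemma}\label{lem:trap}
Let $f$ be admissible, let $m$ inliers lie in $[-b,0]$, and put $M=2m$.
Let $y>\theta>b\ge0$.
\begin{enumerate}[(i)]
\item If $R(y,\theta)\ge M$ and one or two outliers are placed at $y$, then $T$ maps $[\theta,y]$ into itself.
\item If $R(y,\theta)>M$, there is $Y\ge y$ such that, with the two outliers $y$ and $Y$, all iterates of \eqref{eq:loop} are at least $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\in[\theta,y]$, we have $d(y,t)\le d(y,\theta)$, and every inlier satisfies $d(x_i,t)\ge D(\theta)$ and $0<\theta-x_i\le2\theta$.
Hence
\begin{equation}\label{eq:pull}
W(t)\,(T(t)-\theta)\ge(y-\theta)g(d(y,\theta))-M\theta g(D(\theta)),
\end{equation}
and this remains true if a second outlier is placed anywhere in $[y,\infty)$.
This proves (i).

For (ii), first try $Y=y$.
If the sample mean is at least $\theta$, apply (i).
Otherwise increase $Y$ until the sample mean equals $\theta$.
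Then $T(\theta)>\theta$ by \eqref{eq:pull}, and Lemma \ref{lem:mm}(ii) applies.
\qed
\end{proof}

The second outlier serves only to position the starting point.
Taking the inliers at the origin of the ray, we obtain the following.

\begin{corollary}\label{cor:nec}
If $N(B,m)\ge2$, then on every ray in $\Omega$ that starts in $B$ there is $t_0>0$ such that, with $M=2m$,
\begin{equation}\label{eq:star}
(y-\theta)\,g(d(y,\theta))\le M\theta\,g(D(\theta))\qquad\text{for all } y>\theta\ge t_0 .
\end{equation}
\end{corollary}

Bounded influence along the ray requires $\sup_yR(y,\theta)<\infty$ for each $\theta$.
Condition \eqref{eq:star} requires a bound that is uniform in large $\theta$.
We next determine when this is possible.

\subsection{Limit over all functions $f$}
Consider a scalar generator on an interval that is unbounded above.
Fix a base point $x$ in the interval and put $D(t)=d(x,t)$ for $t\ge x$.
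We introduce two conditions.
\begin{itemize}
\item[(G)] There is $\Lambda>1$ such that $D(\Lambda t)\ge2D(t)$ for all large $t$.
\item[(U)] There are $C>0$ and $t_0>\max\{x,0\}$ such that
\[
d(\theta+Ct,\theta)\ge D(t)\qquad\text{for all }\theta\ge t\ge t_0 .
\]
\end{itemize}
Condition (G) says that $D$ has positive increase in the sense of \cite{bingham}.
Condition (U) is a form of uniform convexity: the divergence accumulated up to $t$ is reached again on every later interval of length $Ct$.
Neither condition depends on the base point or on the origin of the coordinate, and (U) implies (G); see Lemma \ref{lem:inv}.

\begin{theorem}\label{th:phi}
Let $\Omega=I^L$ and $d_\phi(\bx,\bt)=\sum_{l=1}^Ld(x^{(l)},\theta^{(l)})$, where $d$ has the scalar generator $\phi$.
Assume that $I=(0,\infty)$, or that $I=\mathbb{R}$ and $\phi$ is even.
\begin{enumerate}[(a)]
\item If {\rm(G)} fails, then $N(B,m)=0$ for every admissible $f$ and all $B$ and $m$.
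\item If {\rm(G)} holds, then the power mean with $\beta\le0$ and the log-sum-exp function with $\beta<1$ satisfy $N(B,m)\ge1$ for every $B$ and all sufficiently large $m$.
\item If {\rm(U)} fails, then $N(B,m)\le1$ for every admissible $f$ and all $B$ and $m$.
\item Let {\rm(U)} hold. If $I=(0,\infty)$ and $L\ge2$, assume also that $\phi'(0+)>-\infty$.
Then there is an admissible $f$ such that, for every $B$, some $c>0$ satisfies $N(B,m)\ge\lfloor cm\rfloor$ for all $m$.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:phi}.
The function in (d) is explicit: $g(z)=1/D^{-1}(z)$ for large $z$.
The main step is (c), where $g$ must be eliminated from \eqref{eq:star} without any regularity of the growth of $\phi$.

\begin{remark}\label{rem:ray}
The proofs of (a) and (c) use a single ray.
They apply to any Bregman divergence, additive or not, whose restriction to a ray starting in $B$ violates the condition.
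Since Lemma \ref{lem:trap} allows arbitrary inliers on the line, for $L=1$ the breakdown occurs for every set of inliers.
\end{remark}

Following \cite{kw}, we call the additive divergence with $\phi''(t)=t^{\alpha-2}$ the $\alpha$-divergence; it is also known as the beta-divergence.
Here $I=(0,\infty)$, and $I=\mathbb{R}$ is also allowed when $\alpha$ is a positive even integer.
With base point $1$, the function $D(t)=\int_1^t(r-1)r^{\alpha-2}\dd r$ is asymptotic to $t^\alpha/\alpha$ for $\alpha>0$ and to $\ln t$ for $\alpha=0$, and it is bounded for $\alpha<0$.
Thus (G) holds exactly when $\alpha>0$.
If $\alpha\ge2$ and $\theta\ge t\ge1$, then $d(\theta+t,\theta)\ge t^\alpha/2\ge D(t)$.
If $\alpha<2$, then $d(\theta+Ct,\theta)\to0$ as $\theta\to\infty$.
Thus (U) holds exactly when $\alpha\ge2$.

Table \ref{tab} lists the consequences.
For the exp-loss we use Remark \ref{rem:ray} on the ray toward $-\infty$, where $D$ is bounded.

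\begin{table}[t]
\centering\small
\caption{Outliers tolerated by the best admissible $f$ in a large sample.}\label{tab}
\begin{tabular}{lll}\toprule
divergence & $\phi''(t)$ & tolerated outliers\\\midrule
Itakura--Saito, and all $\alpha\le0$ & $t^{\alpha-2}$ & none\\
negative binomial & $\nu/(t(t+\nu))$ & none\\
exp-loss & $e^t$ & none\\
generalized KL, and all $0<\alpha<2$ & $t^{\alpha-2}$ & exactly one\\
squared distance, and all $\alpha\ge2$ & $t^{\alpha-2}$ & a constant fraction\\\bottomrule
\end{tabular}
\end{table}

\subsection{Limit over all Bregman divergences}
We now fix $f$ and allow the divergence to be designed for it.

\begin{theorem}\label{th:f}
Let $f$ be admissible, and consider the condition
\begin{equation}\label{eq:test}
\lim_{z\to\infty}f'(z)=0\qquad\text{and}\qquad\int_0^\infty f'(z)^2\dd z=\infty .
\end{equation}
\begin{enumerate}[(a)]
\item If \eqref{eq:test} fails, then $N(B,m)\le1$ for every Bregman divergence on an unbounded $\Omega$, in every dimension and for all $B$ and $m$.
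\item If \eqref{eq:test} holds, there is a Bregman divergence on $(0,\infty)$ such that $N(B,m)\ge k$ for all $B$, all $m$ and all integers $k<m/32$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a) here and give the construction for (b) in \ref{app:f}.
Suppose that $N(B,m)\ge2$, so that \eqref{eq:star} holds on some ray.
Letting $y\to\infty$ shows that $g(z)\to0$.

Starting from $t_0$, define $t_{j+1}>t_j$ by $d(t_{j+1},t_j)=1$.
This is possible because $d(\cdot,t_j)$ is convex and strictly increasing on $[t_j,\infty)$.
Put $\varepsilon_j=t_{j+1}/t_j-1$, $D_j=D(t_j)$, $g_j=g(D_j)$ and $C=M/g(1)$.
By \eqref{eq:star} and \eqref{eq:b1},
\[
\varepsilon_j\le Cg_j,\qquad D_{j+1}-D_j\ge\frac1{\varepsilon_j}\ge\frac1{Cg_j}\ge\frac1{Cg_0}.
\]
Hence $D_j\to\infty$, and so $t_j\to\infty$.
It follows that $\sum_j\varepsilon_j=\infty$, and therefore $\sum_jg_j=\infty$.
On the other hand,
\[
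C\int_{D_j}^{D_{j+1}}g(z)^2\dd z\ge\frac{g_{j+1}^2}{g_j}\ge2g_{j+1}-g_j .
\]
Summing over $j<J$ gives $C\int_0^\infty g^2\dd z\ge\sum_{j=1}^Jg_j-g_0$ for every $J$.
Thus the integral diverges.
\qed
\end{proof}

The first half of \eqref{eq:test} is the necessary condition for bounded influence in \cite[Theorem 2]{kw}.
The second half restricts $f$ in the opposite direction: the weights must not decay too quickly.

\section{Examples of function $f$}\label{sec:ex}
\subsection{Power mean}
Put $\beta_\alpha=1-1/\max\{1,\alpha\}$.
By \cite[Section 5.3]{kw}, the influence function of the power mean under the $\alpha$-divergence is bounded exactly when $\beta\le\beta_\alpha$, and it is redescending when $\beta<\beta_\alpha$.
All three kinds of tolerance occur inside this region.

\begin{theorem}\label{th:pow}
Consider the $\alpha$-divergence in any dimension and the power mean \eqref{eq:pow} with $a>0$ and $\beta\le1$.
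The following hold for every $B$.
\begin{enumerate}[(a)]
\item If $\alpha\le0$ or $\beta>\beta_\alpha$, then $N(B,m)=0$ for all $m$.
\item If $\alpha>0$, $\beta\le\beta_\alpha$ and $\beta<1/2$, then $N(B,m)=1$ for all sufficiently large $m$.
\item If $1/2\le\beta\le\beta_\alpha$, which requires $\alpha\ge2$, then $N(B,m)\ge k$ for all $m$ and all integers $k<m(\alpha-1)^{-1/\alpha}$.
In particular, $N(B,m)\ge\lfloor2m/3\rfloor$.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:pow}.
In case (c), outliers may make up $40\%$ of the data, whatever the dimension.
At $(\alpha,\beta)=(2,1/2)$, the condition is $k<m$, in agreement with the breakdown point of the spatial median \cite{lopuhaa}.
For $\alpha>2$ and $1/2\le\beta<\beta_\alpha$, the update is redescending and also tolerates a constant fraction of outliers.
No power mean has both properties under the squared distance.

\subsection{Log-sum-exp}
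The function \eqref{eq:lse} is square integrable for $\beta<1$, and so is \eqref{eq:pow} for $\beta<1/2$.
Theorems \ref{th:phi} and \ref{th:f} therefore give the exact tolerance of the families in \cite[Theorems 3 and 4]{kw}.

\begin{corollary}
In the setting of Theorem \ref{th:phi}, let $f$ be the log-sum-exp function with $\beta<1$ or the power mean with $\beta\le0$.
For every $B$ and all sufficiently large $m$, $N(B,m)=1$ if {\rm(G)} holds, and $N(B,m)=0$ otherwise.
\end{corollary}

\section{Discussion: penalty parameter and starting point}\label{sec:disc}
Like the influence function in \cite{kw}, the tolerance concerns outliers that belong to the cluster.
The full algorithm opens a new cluster at a point whose divergence from every center exceeds the penalty $\lambda$.
For each of our datasets, this never happens if $\lambda$ is large enough, and the output is then an iterate of \eqref{eq:loop}.
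Our upper bounds on $N$ thus exclude any bound on the output that is uniform in $\lambda$.
For a fixed $\lambda$, distant outliers may be split off, and we make no general claim.

A fixed $\lambda$ does not always help, however.
Take $m$ inliers at $1$ and one outlier $y>1$.
For $\alpha=-1$, we have $d(x,\theta)=(x-\theta)^2/(2x\theta^2)$.
Since $y-\theta^{(0)}=m(\theta^{(0)}-1)$, the inequality $d(y,\theta^{(0)})\le d(1,\theta^{(0)})$ holds when $y\ge m^2$.
The outlier then has at least the weight of an inlier, so $T(\theta^{(0)})\ge\theta^{(0)}$.
By Lemma \ref{lem:mm}(ii), all iterates lie in $[\theta^{(0)},y]$, where both divergences are below $1/2$.
Hence, for every $\lambda\ge1/2$ and every admissible $f$, the full algorithm returns a single center that is at least as far from the inliers as the sample mean.

The failures in Table \ref{tab} need not be failures of the objective function.
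In the setting of Theorem \ref{th:phi}, let $f$ be bounded and $D$ unbounded, and let $z_B$ be the maximum of $d_\phi$ on $B\times B$.
With $k$ outliers, $F\le mf(z_B)+kf(\infty)$ on $B$, whereas $F(\bt)\ge mf(\infty)+kf(0)-o(1)$ as $\|\bt\|\to\infty$.
As in \cite{huber}, the global minimizers therefore stay bounded when $k/m$ is small.
Thus, under the generalized KL and Itakura--Saito divergences, robust minimizers exist, but no admissible $f$ makes \eqref{eq:loop} tolerate two outliers.
The starting point or the update itself has to be changed.

\section{Conclusion}\label{sec:concl}
We determined how many outliers the center update of generalized DP-means can tolerate when it starts from the sample mean.
For the additive divergences of Theorem \ref{th:phi}, conditions (G) and (U) separate zero outliers, one outlier and a constant fraction, the last under the stated boundary condition.
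For a given admissible $f$, condition \eqref{eq:test} decides whether two outliers can be tolerated on any unbounded domain.
Consequently, the redescending property of \cite{kw} cannot be strengthened to a breakdown guarantee for this update under general Bregman divergences.
Our impossibility results apply to non-additive divergences through their rays.
Matching sufficient conditions for such divergences remain open.

\appendix
\section{Proof of Theorem \ref{th:phi}}\label{app:phi}
\subsection{Properties of the two conditions}
\begin{lemma}\label{lem:inv}
Let $x$ and $x'$ be two base points.
The ratio $d(x,t)/d(x',t)$ stays between two positive constants as $t\to\infty$.
Conditions {\rm(G)} and {\rm(U)} do not depend on the base point or on a translation of the coordinate, and {\rm(U)} implies {\rm(G)}.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:int}, because $(r-x)/(r-x')\to1$ and both functions are positive and increasing for large $t$.
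By iteration, the factor $2$ in (G) can be replaced by any factor greater than $1$.
By convexity, $d(\theta+ACt,\theta)\ge A\,d(\theta+Ct,\theta)$ for $A\ge1$.
Hence both conditions are unaffected when $D$ is changed by a bounded factor.
A translation changes $t$ by a factor tending to $1$, which is absorbed in $\Lambda$ and $C$.
Finally, translate the base point to $0$.
Then (U) with $\theta=t$ and \eqref{eq:b1} give $D((1+C)t)\ge(1+1/C)D(t)$, which implies (G).
\qed
\end{proof}

For (a) and (c), we use the ray from a point of $B$ in the first coordinate direction, with the notation of Section \ref{sec:nec}.
By Lemma \ref{lem:inv}, we may read (G) and (U) in the coordinate of this ray, with $D(t)=d(0,t)$.

\subsection{Proof of (a)}
Let the inliers lie in $[-b,0]$ and put $M=2m$.
If $d((M+1)\theta,\theta)\ge D(\theta)$, then \eqref{eq:b1} gives
\begin{equation}\label{eq:grow}
D((M+1)\theta)\ge(1+1/M)\,D(\theta).
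\end{equation}
Since (G) fails, there are arbitrarily large $\theta>b$ with $d((M+1)\theta,\theta)<D(\theta)$.
For such $\theta$, place one outlier at $y=(M+1)\theta$.
Then $R(y,\theta)\ge M$ because $g$ is nonincreasing.
The sample mean is at least $(y-m\theta)/(m+1)=\theta$.
By Lemma \ref{lem:trap}(i), all iterates are at least $\theta$.
These datasets do not depend on $f$.
\qed

\subsection{Proof of (c)}
By Corollary \ref{cor:nec}, it suffices to derive (U) from \eqref{eq:star}.
For $z>0$, let $u(\theta,z)$ be the positive solution $u$ of $d(\theta+u,\theta)=z$.
Then \eqref{eq:star} reads
\begin{equation}\label{eq:star2}
u(\theta,z)\,g(z)\le M\theta\,g(D(\theta))\qquad(\theta\ge t_0,\ z>0),
\end{equation}
and we must show that $u(\theta,D(t))\le Ct$ for $\theta\ge t\ge t_0$.

\paragraph{Step 1: growth of $D$}
Taking $z=D(\theta)$ in \eqref{eq:star2} gives
\begin{equation}\label{eq:one}
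u(\theta,D(\theta))\le M\theta .
\end{equation}
Equivalently, $d((M+1)\theta,\theta)\ge D(\theta)$, so \eqref{eq:grow} holds for all $\theta\ge t_0$.
In particular, $D(2^Jt)/D(t)\to\infty$ as $J\to\infty$, uniformly in $t\ge t_0$.

\paragraph{Step 2: a limit on the decay of $g$}
We claim that
\begin{equation}\label{eq:decay}
g(z)\le4M\sqrt{D(2\theta)/z}\;g(D(\theta))\qquad(\theta\ge t_0,\ 0<z\le D(2\theta)).
\end{equation}
Let $q=\lceil\sqrt{D(2\theta)/z}\,\rceil\le2\sqrt{D(2\theta)/z}$, and divide $[\theta,2\theta]$ into $q$ equal intervals.
On one of them, say $[p,p+\theta/q]$, the function $D$ increases by at most $D(2\theta)/q$.
By \eqref{eq:b1}, $d(p+\theta/q,p)\le D(2\theta)/q^2\le z$.
Applying \eqref{eq:star} at $p$ gives
\[
(\theta/q)\,g(z)\le Mp\,g(D(p))\le2M\theta\,g(D(\theta)),
\]
which proves \eqref{eq:decay}.

\paragraph{Step 3: faster growth of $D$}
Put $h(r)=D(r)r^{-3/2}$.
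We examine a point at which $h$ is maximal over a long interval, as in the method of P\'olya peaks \cite{bingham}.
Let $\Lambda=(M+1)4^J$.
We claim that, for a sufficiently large integer $J$, no $t\ge t_0$ satisfies
\begin{equation}\label{eq:peak}
h(r)\le h(t)\qquad\text{for all }r\in[t,\Lambda t].
\end{equation}

Suppose that $t$ does.
Then $D(4^Jt)\le8^JD(t)\le8^JD(2^Jt)$.
Hence some $\theta=2^jt$ with $J\le j<2J$ satisfies $D(2\theta)\le8D(\theta)$.
Put
\[
Q=D(\theta)/D(t),\qquad y=t+u(t,D(\theta)).
\]
By Step 1, $d((M+1)\theta,t)\ge d((M+1)\theta,\theta)\ge D(\theta)$, so $y\le(M+1)\theta\le\Lambda t$.
We may therefore use \eqref{eq:peak} in \eqref{eq:b2}:
\[
Q\,D(t)=d(y,t)\le y\,h(t)\int_t^yr^{-1/2}\dd r\le2(y/t)^{3/2}D(t).
\]
On the other hand, \eqref{eq:star2} at $t$, followed by \eqref{eq:decay} with $z=D(t)$, gives
\[
\frac yt-1\le M\frac{g(D(t))}{g(D(\theta))}\le4M^2\sqrt{8Q}.
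\]
Thus $(Q/2)^{2/3}\le1+4M^2\sqrt{8Q}$, which bounds $Q$ in terms of $M$ alone.
Since $Q\ge D(2^Jt)/D(t)$, this contradicts Step 1 for large $J$, and the claim follows.

Fix such a $J$ and put $A=\Lambda^{3/2}$.
Given $t_0\le r\le s$, let $t$ maximize $h$ on $[r,s]$.
The claim forces $s<\Lambda t$, and therefore
\begin{equation}\label{eq:almost}
h(r)\le h(t)\le D(s)t^{-3/2}\le A\,h(s).
\end{equation}

\paragraph{Step 4: elimination of $g$}
Let $\theta\ge t\ge t_0$.
Multiply \eqref{eq:star2} for the pair $(\theta,D(t))$ by \eqref{eq:star2} for the pair $(t,D(\theta))$.
The values of $g$ cancel, leaving
\begin{equation}\label{eq:two}
u(\theta,D(t))\,u(t,D(\theta))\le M^2t\theta .
\end{equation}
Put $c=(2A)^{-2/3}<1$.
If $t\le c\theta/2$, then \eqref{eq:b2} and \eqref{eq:almost} give
\[
d(c\theta,t)\le2A\,h(\theta)(c\theta)^{3/2}=D(\theta).
\]
Hence $u(t,D(\theta))\ge c\theta-t\ge c\theta/2$, and \eqref{eq:two} gives $u(\theta,D(t))\le2M^2t/c$.
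If $t>c\theta/2$, then \eqref{eq:one} gives $u(\theta,D(t))\le u(\theta,D(\theta))\le M\theta\le2Mt/c$.
Thus (U) holds with $C=2M^2/c$.
\qed

\subsection{A bound for the inliers}
For (b) and (d), we return to the original coordinates and put $D(t)=d(1,t)$.
Enlarge $B$ to a box $[b_0,b]^L\subset\Omega$, with $b_0=-b$ if $I=\mathbb{R}$.
In the latter case, the problem is invariant under a change of sign of any coordinate.

There is a constant $C_0$ such that, for all large $t$,
\begin{equation}\label{eq:inlier}
d(x,r)\le C_0D(t)\qquad(x\in[b_0,b],\ r\in I,\ |r|\le t),
\end{equation}
provided that $I=\mathbb{R}$, or $r\ge b_0/2$, or $\phi'(0+)>-\infty$.
Indeed, if $r\ge x$, then $d(x,r)\le d(b_0,t)$.
If $r<x$ and $I=\mathbb{R}$, then $d(x,r)\le d(b,-t)=d(b_0,t)$.
In both cases Lemma \ref{lem:inv} applies.
If $r<x$ and $I=(0,\infty)$, then $d(x,r)\le b\,(\phi'(b)-\phi'(r))$, which is bounded under either remaining assumption.

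\subsection{Proof of (b)}
We prove a slightly more general statement, which is also needed for Theorem \ref{th:pow}.

\begin{lemma}\label{lem:single}
In the setting of Theorem \ref{th:phi}, suppose that there are $p\ge1$, $c>0$ and $\Lambda,t_0>1$ such that
\begin{equation}\label{eq:Gp}
d(y,t)\ge c\,(y/t)^pD(t)\qquad(t\ge t_0,\ y\ge\Lambda t).
\end{equation}
Let $f$ be admissible, and let $(z+a)^{1/p}g(z)$ be nonincreasing for some $a>0$.
Then $N(B,m)\ge1$ for every $B$ and all sufficiently large $m$.
\end{lemma}
\begin{proof}
Choose $t_1\ge\max\{b,t_0\}$ so that \eqref{eq:inlier} holds for $t\ge t_1$.
Put
\[
C_1=LC_0+\frac{a}{D(t_1)},\quad C_2=2\Big(\frac{C_1}c\Big)^{1/p},\quad w_0=\min\Big\{\frac1{2\Lambda},\frac1{C_2}\Big\},
\]
and let $m\ge\max\{2C_2,1/w_0\}$.
Let $\by$ be the outlier and $Y=\|\by\|_\infty$.
If $Y<t_1/w_0$, the data, and hence the iterates, lie in a fixed bounded set.
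We may thus assume that $Y\ge t_1/w_0$ and, after a change of sign if needed, that $y^{(l)}=Y$ for some $l$.

Every iterate has the form $\bt=(1-w)\bar{\bx}+w\by$, where $\bar{\bx}\in[b_0,b]^L$ and $w$ is the normalized weight of the outlier.
Put $v=\max\{w,t_1/Y\}$.
Initially $w=1/(m+1)$, so $v\le w_0$.

Suppose that $v\le w_0$ at some iterate, and put $t=b+vY$.
Then $t_1\le t\le2vY$ and $\|\bt\|_\infty\le t$.
If $I=(0,\infty)$, all coordinates of $\bt$ are at least $b_0/2$, since $w\le1/2$.
By \eqref{eq:inlier}, each inlier satisfies $d_\phi(\bx_i,\bt)+a\le C_1D(t)$.
Since $Y/t\ge1/(2v)\ge\Lambda$, \eqref{eq:Gp} gives
\[
d_\phi(\by,\bt)\ge d(Y,\theta^{(l)})\ge d(Y,t)\ge c\,(2v)^{-p}D(t).
\]
Consequently,
\[
\frac{d_\phi(\bx_i,\bt)+a}{d_\phi(\by,\bt)+a}\le(C_2v)^p\le1 .
\]
The assumption on $g$ now yields $g(d_\phi(\by,\bt))\le C_2v\,g(d_\phi(\bx_i,\bt))$ for every inlier.
The next weight of the outlier is therefore at most $C_2v/m\le v/2$, and the next value of $v$ is at most $\max\{v/2,t_1/Y\}$.
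By induction, $v=t_1/Y$ after finitely many steps.
From then on, $\|\bt\|_\infty\le b+t_1$.
\qed
\end{proof}

Now let (G) hold with the constant $\Lambda$.
For large $t$, \eqref{eq:int} gives
\[
D(t)\le D(\Lambda t)-D(t)\le\Lambda t\,[\phi'(\Lambda t)-\phi'(t)].
\]
For $y\ge2\Lambda t$, it follows that
\[
d(y,t)\ge(y-\Lambda t)[\phi'(\Lambda t)-\phi'(t)]\ge\frac{y}{2\Lambda t}D(t).
\]
Thus \eqref{eq:Gp} holds with $p=1$.
The function $(z+a)g(z)$ is nonincreasing for \eqref{eq:pow} with $\beta\le0$, and for \eqref{eq:lse} with $\beta<1$ and $a=1/(1-\beta)$.
Lemma \ref{lem:single} proves (b).
\qed

\subsection{Proof of (d)}
Let $C$ and $t_0>1$ be as in (U).
Since (G) holds, $D$ is unbounded, and
\[
g(z)=\frac1{D^{-1}(\max\{z,D(t_0)\})}
\]
defines an admissible $f$.
We first show that
\begin{equation}\label{eq:outpull}
u\,g(d(\theta+u,\theta))\le C+1\qquad(\theta\ge t_0,\ u>0).
\end{equation}
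Put $s=u/(C+1)$.
If $s\le t_0$, use $g\le1/t_0$.
If $t_0<s\le\theta$, then $d(\theta+u,\theta)\ge d(\theta+Cs,\theta)\ge D(s)$.
If $s>\theta$, then $d(\theta+u,\theta)\ge d(s+Cs,s)\ge D(s)$.
In the last two cases, $g(d(\theta+u,\theta))\le1/s$, which proves \eqref{eq:outpull}.

By (G), there are $\Lambda_1\ge1$ and $t_1\ge\max\{t_0,2b\}$ such that \eqref{eq:inlier} and $LC_0D(t)\le D(\Lambda_1t)$ hold for $t\ge t_1$.
Let $\bt$ be a fixed point for a dataset with $k$ outliers, and suppose that $t=\|\bt\|_\infty\ge t_1$.
We may assume that $\theta^{(l)}=t$ for some $l$.
The hypotheses of (d) allow us to use \eqref{eq:inlier} in every coordinate, so each inlier has weight at least $g(D(\Lambda_1t))=1/(\Lambda_1t)$.

The $l$-th coordinate of the fixed point equation is
\[
\sum_{\text{inliers}}g(d_\phi(\bx,\bt))(t-x^{(l)})=\sum_{\text{outliers}}g(d_\phi(\by,\bt))(y^{(l)}-t).
\]
The left side is at least $m/(2\Lambda_1)$.
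Since $d_\phi(\by,\bt)\ge d(y^{(l)},t)$, the right side is at most $k(C+1)$ by \eqref{eq:outpull}.
Hence, if $k<m/(2\Lambda_1(C+1))$, all fixed points satisfy $\|\bt\|_\infty<t_1$.
Lemma \ref{lem:mm}(i) completes the proof.
\qed

\section{Proof of Theorem \ref{th:f}(b)}\label{app:f}
Put $H(z)=\int_0^zg(r)^2\dd r$.
This function is concave, strictly increasing and unbounded, and $zg(z)^2\le H(z)$.
By \eqref{eq:test}, we can choose $1=z_0<z_1<\cdots$ with
\[
g(z_{j+1})\le g(z_j)/2,\qquad H(z_{j+1})\ge2H(z_j).
\]
Define $D(t)=t^2$ on $[0,1]$ and $D(2^j)=z_j$.
On each interval $[2^j,2^{j+1}]$, interpolate so that $\ln H(D(t))$ is affine in $\ln t$.
Then $D$ is continuous and strictly increasing.
Define a generator on $(0,\infty)$ by $\phi'(t)=\int_0^tr^{-1}\dd D(r)$.
It is differentiable and strictly convex, and \eqref{eq:int} gives
\[
d(x,\theta)\le D(\theta),\qquad d(y,\theta)=\int_\theta^y\frac{y-r}r\dd D(r)\qquad(0<x\le\theta\le y).
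\]

The construction has three properties on $[1,\infty)$.
First, $H(D(t))/t$ is nondecreasing, because the interpolating slopes are at least $1$.
Second, $D(2t)\ge2D(t)$, because $H(D(2t))\ge2H(D(t))\ge H(2D(t))$.
Third,
\begin{equation}\label{eq:four}
t\,g(D(t))\le4\theta\,g(D(\theta))\qquad(1\le\theta\le t).
\end{equation}
To see this, let $2^i\le\theta<2^{i+1}$ and $2^j\le t<2^{j+1}$.
If $j=i$, then $t<2\theta$ and \eqref{eq:four} is clear.
If $j>i$, then $t\,g(D(t))\le2^{j+1}g(z_j)\le2^{i+2}g(z_{i+1})\le4\theta\,g(D(\theta))$.

We claim that
\begin{equation}\label{eq:sixteen}
(y-\theta)\,g(d(y,\theta))\le16\,\theta\,g(D(\theta))\qquad(y>\theta\ge1).
\end{equation}
Write $z=d(y,\theta)$.
If $y\ge4\theta$, then $z\ge D(y/2)-D(y/4)\ge D(y/4)$, and \eqref{eq:four} with $t=y/4$ gives \eqref{eq:sixteen}.

Otherwise $y=(1+\varepsilon)\theta$ with $0<\varepsilon<3$.
The claim is immediate if $z\ge D(\theta)$, so let $z<D(\theta)$, and put $s=(1+\varepsilon/2)\theta$.
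By the concavity of $H$ and the first property,
\[
g(D(\theta))^2\,[D(s)-D(\theta)]\ge H(D(s))-H(D(\theta))\ge\frac\varepsilon2H(D(\theta)).
\]
Since $(y-r)/r\ge\varepsilon/5$ on $[\theta,s]$, we obtain
\[
z\ge\frac{\varepsilon^2H(D(\theta))}{10\,g(D(\theta))^2}\ge\frac{\varepsilon^2z\,g(z)^2}{10\,g(D(\theta))^2}.
\]
Thus $\varepsilon g(z)\le\sqrt{10}\,g(D(\theta))$, which proves \eqref{eq:sixteen}.

Finally, let $B\subset(0,b]$, and let $\theta\ge\max\{1,2b\}$ be a fixed point for a dataset with $k$ outliers.
Each inlier satisfies $(\theta-x)g(d(x,\theta))\ge\theta g(D(\theta))/2$.
The fixed point equation and \eqref{eq:sixteen} then give $m/2\le16k$.
For $k<m/32$, all fixed points are therefore below $\max\{1,2b\}$, and Lemma \ref{lem:mm}(i) applies.
\qed

\section{Proof of Theorem \ref{th:pow}}\label{app:pow}
Put $p=\max\{1,\alpha\}$, so that $\beta_\alpha=1-1/p$.
We use the homogeneity $d(y,t)=t^\alpha d(y/t,1)$, which holds for $t\ne0$.

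\paragraph{Case (a)}
For $\alpha\le0$, apply Theorem \ref{th:phi}(a).
Let $\beta>\beta_\alpha$, and work on a coordinate ray from a point of $B$.
For fixed $\theta>0$, we have $d(y,\theta)=O(y^p\ln y)$ as $y\to\infty$.
Since $p(1-\beta)<1$, it follows that $R(y,\theta)\to\infty$.
For large $y$, the sample mean also exceeds $\theta$, so Lemma \ref{lem:trap}(i) keeps all iterates in $[\theta,y]$.
As $\theta$ is arbitrary, $N(B,m)=0$.

\paragraph{Case (b)}
Theorem \ref{th:f}(a) gives $N(B,m)\le1$.
For $0<\alpha\le1$, \eqref{eq:Gp} with $p=1$ follows from (G).
For $\alpha>1$, we have $d(s,1)\ge cs^\alpha$ for $s\ge2$ and some $c>0$, while $d(1,t)\le t^\alpha$ for $t\ge1$.
By homogeneity, \eqref{eq:Gp} holds with $p=\alpha$.
In both cases, $(z+a)^{1/p}g(z)=(z+a)^{\beta-\beta_\alpha}$ is nonincreasing.
Lemma \ref{lem:single} gives $N(B,m)\ge1$ for large $m$.

\paragraph{Case (c)}
Put $q=1/(1-\beta)\in[2,\alpha]$.
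Let $\bt$ be a fixed point for a dataset with $k$ outliers, and put $\eta^{(l)}=(\theta^{(l)})^{\alpha-1}$ and $S=\sum_l(\theta^{(l)})^\alpha$.
The fixed point equation implies
\begin{equation}\label{eq:pair}
\sum_{\text{inliers}}g(d_\phi(\bx,\bt))\langle\bt-\bx,\bm\eta\rangle=\sum_{\text{outliers}}g(d_\phi(\by,\bt))\langle\by-\bt,\bm\eta\rangle .
\end{equation}
Uniformly for $\bx\in B$, we have $\langle\bx,\bm\eta\rangle=O(S^{1-1/\alpha})$ and
\[
d_\phi(\bx,\bt)=\frac S\alpha-\frac{\langle\bx,\bm\eta\rangle}{\alpha-1}+O(1).
\]
Hence the left side of \eqref{eq:pair} is $m\alpha^{1/q}S^\beta(1+o(1))$ as $S\to\infty$.

For an outlier, put $u=\langle\by-\bt,\bm\eta\rangle/S$.
Only terms with $u>0$ need to be bounded.
Discard the coordinates with $\theta^{(l)}=0$, and apply Jensen's inequality to $d(\cdot,1)$ with the weights $(\theta^{(l)})^\alpha/S$.
This gives $d_\phi(\by,\bt)\ge S\,d(1+u,1)$.
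Write $q=2(1-s)+\alpha s$ with $s\in[0,1]$.
Then
\[
\alpha\,d(1+u,1)=\alpha\int_0^u(u-r)(1+r)^{\alpha-2}\dd r\ge\max\Big\{u^2,\frac{u^\alpha}{\alpha-1}\Big\}\ge\frac{u^q}{(\alpha-1)^s}.
\]
Since $g(z)\le z^{-1/q}$ and $s/q\le1/\alpha$, each term on the right side of \eqref{eq:pair} is at most $(\alpha-1)^{1/\alpha}\alpha^{1/q}S^\beta$.

If $k(\alpha-1)^{1/\alpha}<m$, then \eqref{eq:pair} bounds $S$ independently of the outliers, and Lemma \ref{lem:mm}(i) gives $N(B,m)\ge k$.
The last assertion follows from $(\alpha-1)^{1/\alpha}<\alpha^{1/\alpha}\le e^{1/e}<3/2$.
\qed

\end{document}
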